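# Trained Residual Networks to All Orders in Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameters can transfer between networks of different sizes when those networks approximate a common scaling limit. For residual networks in $\mu$P with branch scale $1/\sqrt{\text{depth}}$, Bordelon, Noci, Li, Hanin and Pehlevan derived such a limit by a non-rigorous dynamical mean field theory (DMFT) calculation. We prove that the limit is the first term of a complete asymptotic expansion. After any fixed number of SGD steps, the joint law of the outputs, the kernels, their rescaled fluctuations and individual neurons expands to every order in $N^{-1/2}$ and $L^{-1}$. No relation between the width $N$ and the depth $L$ is required. The result holds for smooth activations under a nondegeneracy condition, which we verify in standard single-pass and full-batch settings. It yields a central limit theorem uniform in depth, extrapolation formulas of arbitrary order, and an expansion of the optimal learning rate.

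## 1 Introduction

Tuning a small network and reusing its hyperparameters in a large one saves much of the cost of training at scale. How well this works depends on how far each network is from the limit they share. Bordelon et al. (2023) and Yang et al. (2023) identified a parameterization of residual networks for which a feature-learning limit should exist in both width and depth. The main result of Bordelon et al. describes this limit by DMFT. They also predict fluctuations of size $N^{-1/2}$ and biases of size $N^{-1}$ and $L^{-1}$.

Proofs are difficult because training makes every layer depend on the initial weights of all later layers. Zhang & Hayou (2026) recently proved the rate $N^{-1/2}+L^{-1/2}$ for linear networks with clipped gradients. Even an optimal rate, however, would only bound the error. To predict a large network from small ones, we need to know the form of the error.

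**Question:** ***Can the law of a trained residual network be described to any prescribed order in inverse width and inverse depth?***

We show that it can. Our contributions are the following.

- We prove a joint expansion of this law to all orders, with coefficients that are smooth in the layer time and the learning rate (Theorem 1). It covers all relative sizes of $N$ and $L$ and needs no clipping.
- We identify the limiting distribution of the output error, including the regime $N\asymp L^2$ where fluctuations and depth bias have equal size (Corollary 1).
- We show that small networks determine the limiting expected loss to any polynomial order, and we expand the optimal learning rate (Corollary 2).

The main idea is to give each residual block its own step size. The relevant expectations are smooth in these steps and do not change when a step of size zero is deleted. A network of depth $L$ can then be viewed as a random sample of $L$ layers from a much finer grid. This turns the depth expansion into an expansion for a sample average, which requires no Markov property along the layers.

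Section 2 defines the model and Section 3 states the results. Sections 4 and 5 cover related works and limitations. The proofs are in the Appendix.

## 2 Framework for Finite-Size Corrections

Write $\langle u,v\rangle=u\cdot v/N$. We use the model of Bordelon et al., indexed so that $L$ counts residual blocks:

$$
h^0=\frac{W^0x}{\sqrt D},\qquad h^\ell=h^{\ell-1}+\frac{W^\ell\phi(h^{\ell-1})}{\sqrt{NL}}\quad(1\le \ell\le L),\qquad f=\frac{\langle w,\phi(h^L)\rangle}{\gamma_0}. \tag{1}
$$

All weights start as independent standard Gaussians. Put $y^\ell=\phi(h^\ell)$ and $g^\ell=\gamma_0N\,\partial f/\partial h^\ell$.

Fix inputs $x_1,\dots,x_n\in\mathbb R^D$, possibly repeated, and split them into consecutive batches. A subscript $a$ denotes a quantity computed on $x_a$ with the weights

$$
\mathbf W_a=\mathbf W_{\rm init}+\gamma_0N\sum_{b<a}\alpha_{ab}\nabla f_b,\qquad \alpha_{ab}=\kappa_{ab}\,\chi_b(f_b). \tag{2}
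$$

Here $-\chi_b$ is the derivative of the loss on example $b$. The coefficient $\kappa_{ab}$ vanishes unless $b$ lies in an earlier batch than $a$, and it depends smoothly on a hyperparameter $\eta$ in a compact interval $\mathcal I$.

SGD with the $\mu$P learning rate $\eta\gamma_0^2N$ corresponds to $\kappa_{ab}=\eta\gamma_0/(\text{batch size})$. Other choices give schedules and momentum. A test input is an index $b$ with $\kappa_{ab}=0$ for all $a$.

The input, feature and gradient kernels are

$$
K_{ab}=x_a\cdot x_b/D,\qquad \Phi^\ell_{ab}=\langle y_a^\ell,y_b^\ell\rangle,\qquad G^\ell_{ab}=\langle g_a^\ell,g_b^\ell\rangle .
$$

The neural tangent kernel is $\Theta_{ab}=\Phi^L_{ab}+K_{ab}G^0_{ab}+L^{-1}\sum_{\ell=1}^L\Phi_{ab}^{\ell-1}G_{ab}^\ell$.

**Assumption 1.** The functions $\phi$ and $\chi_a$ are $C^\infty$, and each derivative of $\phi$ of order at least one is bounded.

This includes tanh, softplus, GELU and SiLU.

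**Assumption 2.** There are $c_0>0$ and $L_0$ with the following property. For each fixed $L\ge L_0$ and $\eta\in\mathcal I$, with probability tending to one as $N\to\infty$, we have $\Phi^\ell,G^\ell\succeq c_0I$ for all $\ell$.

This assumption concerns only infinite-width limits at fixed depth. Appendix H proves the following criterion.

**Proposition 1.** *Suppose Assumption 1 holds and $\phi$ is not affine. Then Assumption 2 holds if every batch satisfies one of these conditions.*

1. *Its inputs are linearly independent modulo the span of all earlier inputs.*
2. *The derivative $\phi'$ has no zeros, and the matrix $(\kappa_{ab}K_{ab}\chi_b(f_{b,\infty}))$ has full row rank for all $\eta\in\mathcal I$. Here $a$ ranges over the batch, $b$ ranges over the preceding batch, and $f_{b,\infty}$ is the limit that Theorem 1 gives for the earlier batches.*

The first condition covers single-pass SGD on linearly independent inputs, with any smooth loss and any learning rate. The second covers full-batch descent on linearly independent inputs, with tanh or softplus and $\eta>0$, provided no limiting error signal vanishes. For the logistic loss, the error signals never vanish.

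## 3 Expansion Around the Large Width and Depth Limit

### 3.1 Primer on the DMFT at Fixed Depth

Write $dx^\ell=x^\ell-x^{\ell-1}$. At infinite width, one neuron follows the equations

$$
\begin{aligned}
dh_a^\ell&=du_a^\ell+\frac1L\sum_{b<a}\Big(\alpha_{ab}\Phi_{ab}^{\ell-1}+\mathbb E\frac{\partial y_a^{\ell-1}}{\partial\, dr_b^\ell}\Big)g_b^\ell,\\
-dg_a^\ell&=\phi'(h_a^{\ell-1})\Big[dr_a^\ell+\frac1L\sum_{b\le a}\Big(\alpha_{ab}G_{ab}^{\ell}+\mathbb E\frac{\partial g_a^{\ell}}{\partial\, du_b^\ell}\Big)y_b^{\ell-1}\Big].
\end{aligned} \tag{3}
$$

The vectors $du^\ell$ and $dr^\ell$ are independent centered Gaussians with covariances $\Phi^{\ell-1}/L$ and $G^\ell/L$. The kernels are averages over this single neuron. Bordelon et al. obtain their limit by formally sending $L\to\infty$ at fixed layer time $\tau=\ell/L$.

### 3.2 The Joint Expansion

Fix an integer $r$. For a layer $0\le\ell\le L$, collect the macroscopic observables and the states of $r$ neurons:

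$$
O_{N,L}=(f,\Theta,\Phi^\ell,G^\ell),\qquad Y_{N,L}=(h^\ell_{a,i},g^\ell_{a,i})_{a\le n,\ i\le r}.
$$

Let $C_b^\infty$ denote the bounded smooth functions whose derivatives of each order are bounded.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The estimates below hold for every $m$, uniformly in $N\ge r$, $L\ge L_0$, $0\le\ell\le L$ and $\eta\in\mathcal I$. Their coefficients are smooth on $[0,1]\times\mathcal I$ and independent of $m$.*

**(a)** *At fixed depth, $O_{N,L}$ converges in probability to its DMFT value $O_{\infty,L}$, and*

$$
O_{\infty,L}=\sum_{k<m}O_{(k)}(\ell/L,\eta)\,L^{-k}+\mathcal O(L^{-m}).
$$

**(b)** *Put $S_{N,L}=\sqrt N\,(O_{N,L}-O_{\infty,L})$. For every $\psi\in C_b^\infty$,*

$$
\boxed{\ \mathbb E\,\psi(O_{N,L},S_{N,L},Y_{N,L})=\sum_{j+k<m}\frac{\psi_{jk}(\ell/L,\eta)}{N^{j/2}L^k}+\mathcal O\big(N^{-m/2}+L^{-m}\big).\ }
$$

*If $\psi$ does not depend on its second argument, then $\psi_{jk}=0$ for odd $j$.*

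**(c)** *The leading coefficient is $\psi_{00}=\mathbb E\,\psi(O_{(0)},\Gamma,Y_1,\dots,Y_r)$. Here $\Gamma,Y_1,\dots,Y_r$ are independent and $\Gamma$ is a centered Gaussian vector. The law of each $Y_i$ is the limit of the single-neuron law in (3) as $L\to\infty$ and $\ell/L\to\tau$.*

The case $m=1$ shows that the joint limit exists and that the width and depth limits commute. The higher orders form an Edgeworth expansion in the width, and each of its terms has its own expansion in the depth.

### 3.3 Consequences for Convergence and Transfer

Write $f_{\infty,L}=f_\infty+f_{(1)}/L+\cdots$ for the output components in part (a). Let $\Sigma_f$ be the corresponding block of the covariance of $\Gamma$. The next two results use the assumptions of Theorem 1.

**Corollary 1.** *Fix $\eta$. If $N,L\to\infty$ with $\sqrt N/L\to\lambda\in[0,\infty)$, then $\sqrt N(f_{N,L}-f_\infty)$ converges in law to $\mathcal N(\lambda f_{(1)},\Sigma_f)$. Moreover,*

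$$
\mathbb E\min\{1,|f_{N,L}-f_\infty|^2\}=\frac{\operatorname{tr}\Sigma_f}{N}+\frac{|f_{(1)}|^2}{L^2}+\mathcal O\Big(\frac1{N^2}+\frac1{NL}+\frac1{L^3}\Big).
$$

Now let $\mathcal R_{N,L}(\eta)=\mathbb E\,\psi(f_{N,L})$ for a validation loss $\psi\in C_b^\infty$, and let $\mathcal R_\infty=\psi(f_\infty)$.

**Corollary 2.** *For every $m$,*

$$
\sum_{i=1}^m\frac{(-1)^{m-i}\,i^m}{i!\,(m-i)!}\,\mathcal R_{iN,\,iL}(\eta)=\mathcal R_\infty(\eta)+\mathcal O(N^{-m}+L^{-m}).
$$

*Suppose also that $\mathcal R_\infty$ has a unique minimizer $\eta_\infty$, lying in the interior of $\mathcal I$, with $\mathcal R_\infty''(\eta_\infty)>0$. Then there are constants $\eta_{jk}$ such that every minimizer of $\mathcal R_{N,L}$ satisfies*

$$
\eta_{N,L}=\eta_\infty+\sum_{0<j+k<m}\eta_{jk}N^{-j}L^{-k}+\mathcal O(N^{-m}+L^{-m}).
$$

*For all $N'\ge N$ and $L'\ge L$, we have $\mathcal R_{N',L'}(\eta_{N,L})-\min\mathcal R_{N',L'}=\mathcal O(N^{-2}+L^{-2})$.*

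Thus the losses of two networks may differ at first order, while transferring the learning rate between them has only a second-order cost.

### 3.4 An Exactly Solvable Case

Both leading terms in Corollary 1 do occur. Take $\phi(h)=\cos h-\sin h$ and two inputs with $K_{11}=K_{22}=1$ and $K_{12}=1-\epsilon$, where $\epsilon>0$ is small. Set $\kappa_{21}=\eta\gamma_0$ and $\chi_1(0)=1$. Proposition 1 applies on $\mathcal I=[0,1]$.

At $\eta=0$ the response terms in (3) vanish. With $v_\ell=\frac12\operatorname{Var}(h_1^\ell-h_2^\ell)$, we find

$$
\Phi^\ell_{11}=1,\qquad \Phi_{12}^\ell=\mathbb E\,\phi'(h_1^\ell)\phi'(h_2^\ell)=e^{-v_\ell},\qquad v_\ell=v_{\ell-1}+\frac{1-e^{-v_{\ell-1}}}L,\quad v_0=\epsilon .
$$

In particular $(\Sigma_f)_{11}=\gamma_0^{-2}$.

Differentiate $h_2^\ell$ in $\alpha_{21}$ at zero. Apart from a term independent of $w$ and $dr$, the result is a linear combination of $g_1^0,\dots,g_1^\ell$. By (3), the sum $s_\ell$ of its coefficients satisfies $s_0=K_{12}$ and $s_\ell=s_{\ell-1}+(1+s_{\ell-1})e^{-v_{\ell-1}}/L$. Hence

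$$
\partial_\eta f_{2,\infty,L}\big|_{\eta=0}=e^{-v_L}(1+s_L)=(2-\epsilon)\,e^{-v_L}\prod_{\ell<L}\Big(1+\frac{e^{-v_\ell}}L\Big).
$$

This is an Euler scheme for a smooth ODE, so its $1/L$ coefficient is continuous in $\epsilon$. At $\epsilon=0$ the expression equals $2(1+1/L)^L=2e-e/L+\cdots$. The expansion in Theorem 1(a) may be differentiated in $\eta$ by Lemma 7. Therefore $f_{(1)}\neq0$ for small $\epsilon>0$ and all sufficiently small $\eta>0$.

## 4 Related Works

Feature-learning limits at fixed depth were obtained through Tensor Programs (Yang & Hu, 2021) and DMFT (Bordelon & Pehlevan, 2022). Bordelon & Pehlevan (2023) computed formal finite-width corrections. Wen et al. (2026) study how quickly hyperparameters transfer across widths.

For the $1/\sqrt L$ scaling, Hayou & Yang (2023) proved that the two limits commute at initialization. Yang et al. (2023) analyzed training with the width sent to infinity first. Zhang & Hayou (2026) proved a joint limit for linear networks. They observed a depth error of order $L^{-1}$ numerically, faster than their bound. Yao et al. (2025) study nonlinear networks under nondegeneracy assumptions, using a limit system that omits the response terms retained in (3). These works do not give higher-order expansions.

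For two-layer blocks with branch scale $1/L$, the depth limit is an ODE. Quantitative results in that regime are due to Chizat (2025), Chaintron et al. (2026a,b), and Gibson & Reisinger (2026). Our regime keeps Brownian terms, and their integrands anticipate the noise.

Several ingredients of our proof come from earlier work. Gaussian conditioning is due to Bolthausen (2014) and Bayati & Montanari (2011). Exact finite-size versions appear in Lu (2021) and, for this architecture, in Yao et al. (2025). Appendix B is a discrete endpoint version of the estimate of Young (1936), and Appendix F adapts an argument of Davie (2008).

Weak expansions and their use in extrapolation are known for Euler schemes (Talay & Tubaro, 1990) and for particle systems (Chassagneux et al., 2022). Our sampling argument borrows from Bernstein approximation and Lindeberg replacement. The deletion property it uses is the one that characterizes quasisymmetric functions (Gessel, 1984).

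## 5 Discussion

The DMFT limit is the first term of a double asymptotic series. Finite-size errors therefore have a definite form, and combining networks of several sizes can cancel their bias to any order.

**Limitations.** The number of steps and examples is fixed, so we do not treat the gradient flow version of the result of Bordelon et al. We require smooth activations, which excludes ReLU, as well as Assumption 2. Test functions are bounded, a natural restriction since moments can diverge even for linear networks (Zhang & Hayou, 2026). We identify the leading term as the limit of (3), without developing a separate solution theory for the continuum equations.

**Future Directions.** It remains open whether Assumption 2 can be removed and how the coefficients grow with the training time. It would also be useful to know whether nonsmooth activations produce fractional powers of $L$.

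# Appendix

Appendices A–F use only Assumption 1. Constants never depend on $N$, $L$, the step sizes, the layer indices or $\eta$. We write $X\preccurlyeq Y$ if $X\le C(\log(L+2))^C\,Y$.

## A An Exact Particle Representation

A *grid* is a vector $\delta\in[0,\infty)^L$ with $\sum_\ell\delta_\ell\le2$. The network corresponds to the uniform grid $\delta_\ell=1/L$.

A *seed* $\omega=(\nu,w,\xi,\zeta,t)$ has independent components. We take $\nu\sim\mathcal N(0,K)$ and $w\sim\mathcal N(0,1)$. The paths $\xi,\zeta$ start at zero and have independent $\mathcal N(0,\delta_\ell I_n)$ increments. The clock has $t^0=0$ and $dt^\ell=\delta_\ell$.

An *order parameter* $\theta=(\Phi,G,A,B,f)$ consists of four paths of $n\times n$ matrices and a vector $f\in\mathbb R^n$. The matrices $\Phi^\ell,G^\ell$ are symmetric, and $A^0=B^0=0$.

Define a lower triangular, regularized Cholesky factor $c$ of $\Phi$ by

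$$
c_{ab}=\frac{\Phi_{ab}-\sum_{j<b}c_{aj}c_{bj}}{c_{bb}}\quad(b<a),\qquad c_{aa}=\rho(\pi_a),\qquad \pi_a=\Phi_{aa}-\sum_{j<a}c_{aj}^2 .
$$

Here $\rho^2$ is the convolution of $\max(s,3\varepsilon/4)$ with a smooth even probability density supported in $[-\varepsilon/4,\varepsilon/4]$. Thus

$$
\max(s,3\varepsilon/4)\le\rho(s)^2\le\max(s,\varepsilon).
$$

Define $\tilde c$ from $G$ in the same way. We call $\pi_a$ a *pivot*. The *threshold* $\varepsilon\in(0,1]$ may be chosen separately for each row of each factor. If all pivots are at least their thresholds, these are the ordinary Cholesky factors.

Given $(\omega,\theta)$, set $y=\phi(h)$, $e=c^{-1}y$, $\tilde e=\tilde c^{-1}g$ and $\alpha_{ab}=\kappa_{ab}\chi_b(f_b)$. Define

$$
\mu^\ell_{ab}=\big((c^{\ell-1})^{-1}dA^\ell\big)_{ab}-\big((\tilde c^\ell)^{-1}dB^\ell\big)_{ba},
$$

$$
U_a^\ell=d\xi_a^\ell+\sum_{b<a}\mu^\ell_{ab}\tilde e_b^\ell,\qquad V_a^\ell=d\zeta_a^\ell-\sum_{b\le a}\mu^\ell_{ba}e_b^{\ell-1}.
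$$

A *particle* is computed in the passes $h_1,g_1,h_2,g_2,\dots$ from

$$
\begin{aligned}
h_a^0&=\nu_a+\sum_{b<a}\alpha_{ab}K_{ab}g_b^0,&
dh_a^\ell&=\sum_{b\le a}c_{ab}^{\ell-1}U_b^\ell+dt^\ell\sum_{b<a}\alpha_{ab}\Phi_{ab}^{\ell-1}g_b^\ell,\\
g_a^L&=\phi'(h_a^L)\,w_a,&
-dg_a^\ell&=\phi'(h_a^{\ell-1})\Big[\sum_{b\le a}\tilde c_{ab}^\ell V_b^\ell+dt^\ell\sum_{b<a}\alpha_{ab}G_{ab}^\ell y_b^{\ell-1}\Big],
\end{aligned}\tag{4}
$$

where $w_a=w+\sum_{b<a}\alpha_{ab}y_b^L$. Its contribution to the order parameter is

$$
F(\omega,\theta)=\Big(yy^\top,\ gg^\top,\ \sum_{k\le\cdot}y^{k-1}(d\zeta^k)^\top,\ \sum_{k\le\cdot}g^k(d\xi^k)^\top,\ (w_ay_a^L/\gamma_0)_a\Big).
$$

For independent seeds $\omega_i$, put $\Psi_N=N^{-1}\sum_iF(\omega_i,\cdot)$ and $\Psi=\mathbb EF(\omega,\cdot)$.

**Causality.** For $a=1,\dots,n$ in turn, order the coordinates of $\theta$ in three blocks:

1. The pairs $(\Phi^k_{a,\le a},dA^{k+1}_{a,\cdot})$ for $k=0,\dots,L$.
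2. The output $f_a$.
3. The pairs $(G^{L-k}_{a,\le a},dB^{L-k}_{a,\cdot})$ for $k=0,\dots,L$.

We call the members of a pair its *kernel entries* and *cross entries*. Cross entries are absent at $k=L$. By (4) and triangularity, each pair or output in $F$ depends only on strictly earlier coordinates of $\theta$. Hence

$$
\theta_N=\Psi_N(\theta_N),\qquad \theta^*=\Psi(\theta^*)
$$

have unique solutions. The first equation defines the *particle system*.

**Lemma 1.** *Let $N\ge n$ and let the grid be uniform. The network and the particle system can be coupled so that, if all pivots of either are at least their thresholds, their neurons, kernels and outputs coincide.*

*Proof.* Take $\nu_a=W^0x_a/\sqrt D$ and $w$ from the initialization. For a layer $\ell$, let $Z=W^\ell/\sqrt N$ at initialization. Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle$ to the sequences $(y_a^{\ell-1})_a$ and $(g_a^\ell)_a$, obtaining $(e_a)$ and $(\tilde e_a)$. At a linear dependence, continue with a measurably chosen orthogonal unit vector.

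Training reads $Z$ only through $Ze_1,Z^\top\tilde e_1,Ze_2,\dots$. Each query vector is determined by earlier observations of all the matrices, and each observation is linear in one matrix. By induction, conditionally on the past, the compression of $Z$ between the orthogonal complements of the queried vectors keeps its original Gaussian law.

Consequently, the component of $Ze_a$ orthogonal to $\tilde e_1,\dots,\tilde e_{a-1}$ is conditionally standard Gaussian in that subspace. Complete it with an independent standard Gaussian in the remaining directions, multiply by $L^{-1/2}$, and call the result $d\xi_a^\ell$. Construct $d\zeta_a^\ell$ likewise from the component of $Z^\top\tilde e_a$ orthogonal to $e_1,\dots,e_a$. These vectors are independent $\mathcal N(0,I_N/L)$, so their coordinates give $N$ independent seeds.

The remaining components are known from earlier queries:

$$
L^{-1/2}\langle\tilde e_b,Ze_a\rangle=\begin{cases}\langle e_a,d\zeta_b\rangle,&b<a,\\ \langle\tilde e_b,d\xi_a\rangle,&b\ge a.\end{cases}
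$$

Thus $L^{-1/2}Ze_a=U_a$ and $L^{-1/2}Z^\top\tilde e_a=V_a$, with $\mu_{ab}=\langle e_a,d\zeta_b\rangle-\langle\tilde e_b,d\xi_a\rangle$. Substituting (2) into the forward and backward passes gives (4), with ordinary Cholesky factors and empirical order parameters. By causality, the two systems agree until a pivot falls below its threshold. ∎

**Relation to DMFT.** The variable $y_a$ does not involve $\zeta_b$ for $b\ge a$, and $g_a$ does not involve $\xi_b$ for $b>a$. At $\theta^*$, therefore, $dA$ is strictly lower triangular and $dB$ is lower triangular. With $du=c\,d\xi$ and $dr=\tilde c\,d\zeta$, we obtain

$$
cU=du+dA\,\tilde c^{-1}g,\qquad \tilde cV=dr+dB\,c^{-1}y. \tag{5}
$$

On a uniform grid with inactive regularization, Gaussian integration by parts turns (4) and (5) into (3).

## B A Hilbert Norm on Layer Paths

Pad each path with zero increments until its length is a power of two, $2^J$. For an interval $I=(s,t]$, put $x(I)=x^t-x^s$. Define

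$$
\|x\|^2=|x^0|^2+\sum_{I\text{ dyadic}}|x(I)|^2 .
$$

Scalars count as constant paths, and squared norms are summed over components.

**Lemma 2.** *We have $\|x\|_\infty\preccurlyeq\|x\|\preccurlyeq|x^0|+\sum_k|dx^k|$. Each of the paths*

$$
xy,\qquad \sum_{k\le\cdot}y^{k-1}dx^k,\qquad \sum_{k\le\cdot}y^kdx^k
$$

*has norm $\preccurlyeq\|x\|\|y\|$. For Lipschitz $u$, we have $\|u(x)\|\le|u(x^0)|+\operatorname{Lip}(u)\|x\|$. Finally, $\mathbb E\|\omega\|^p\preccurlyeq1$ for every $p$.*

*Proof.* An initial interval is a union of at most $J+1$ dyadic intervals, and a unit jump has norm $\sqrt{J+1}$. This gives the first assertion. The Lipschitz bound is immediate. The product bound follows from $|(xy)(I)|\le\|x\|_\infty|y(I)|+\|y\|_\infty|x(I)|$.

For dyadic $I=(s,t]$,

$$
\sum_{k\in I}y^{k-1}dx^k=y^sx(I)+\sum_{I'\subseteq I}y(I'_-)\,x(I'_+).
$$

Here $I'$ ranges over dyadic intervals of length at least two, with left and right halves $I'_\mp$. The square of the last sum is at most $\|y\|^2$ times the sum of $|x(I'')|^2$ over all dyadic $I''\subseteq I$. Now sum over $I$, noting that each $I''$ lies in at most $J+1$ dyadic intervals. Summation by parts gives the bound with $y^k$.

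Each Gaussian path has expected squared norm $(J+1)\sum_k\delta_k$. Higher moments follow from Gaussianity. ∎

Equation (4) builds a particle from a fixed number of these operations, together with endpoint evaluations and smooth compositions. The only nonlinear functions applied to seed-dependent paths are $\phi$ and $\phi'$. Suppose $\|\theta\|\preccurlyeq1$ and the entries of $\Phi,G,f$ are bounded. Then the chain rule gives

$$
\|D^k(h,g,F)\|\preccurlyeq(1+\|\omega\|)^{C_k}\qquad(k\ge0), \tag{6}
$$

where $D$ differentiates jointly in $(\omega,\theta,\eta)$. The same bound holds if the increments of forcing paths $z$, with $\|z\|\le1$, are added to (4) and $D$ also differentiates in $z$.

## C The $N\to\infty$ Limit on an Arbitrary Grid

The heat equation gives

$$
\partial_{\delta_k}\mathbb EH(\omega)=\mathbb E\Big[\Big(\partial_{dt^k}+\tfrac12\sum_a\big(\partial^2_{d\xi_a^k}+\partial^2_{d\zeta_a^k}\big)\Big)H(\omega)\Big]. \tag{7}
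$$

Thus $\Psi$ is smooth in $\delta$ up to the boundary. By causality, so is $\theta^*$. It suffices to prove the estimates below when all $\delta_k>0$, and then extend them by continuity.

### C.1 Bounds Without Logarithms

Let $\partial_k$ denote a derivative in one of the variables $d\xi_a^k,d\zeta_a^k$. Call a family of smooth functions of the seed *regular* if, for each order (including zero) and each $p$, all such derivatives have uniformly bounded $L^p$ norms. Regularity is preserved by sums, products, and composition with $\phi$ or its derivatives.

A *regular increment* at layer $k$ is a variable

$$
Q^k=\delta_kP_0+\sum_a\big(P_a\,d\xi_a^k+P_a'\,d\zeta_a^k\big)
$$

with regular coefficients, which may depend on all layers. Multiplying it by a regular variable gives another regular increment. So does applying $\partial_j$ with $j\neq k$.

**Lemma 3.** *For deterministic $q_k$,*

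$$
|\mathbb EQ^k|\le C\delta_k,\qquad \mathbb E\Big|\sum_kq_kQ^k\Big|^2\le C\sum_k\delta_kq_k^2 .
$$

*If the $q_k$ are bounded, the sum is regular.*

*Proof.* Expand a moment of the sum and integrate each explicit Gaussian increment by parts. Such an increment either pairs with an identical one, or differentiates the product of the regular coefficients. Each pair contributes one factor $\delta_k$, as does each unpaired increment. Every free layer index therefore carries a factor $\delta_k$.

Since $\sum\delta_k\le2$, all even moments are bounded when the $q_k$ are. The same calculation gives the bound on $\mathbb EQ^k$, and bounds the second moment by $C\sum\delta_kq_k^2+C(\sum\delta_k|q_k|)^2$. Cauchy–Schwarz gives the stated form.

A derivative of the sum is a sum of the same type plus finitely many regular terms. This proves regularity. ∎

**Lemma 4.** *At $\theta^*$, the variables $h_a^k,g_a^k$ are regular, and the entries of $\Phi^k,G^k,f,dA^k/\delta_k,dB^k/\delta_k$ are bounded. Moreover,*

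$$
\mathbb E|h_a(I)|^2+\mathbb E|g_a(I)|^2\le C\sum_{k\in I}\delta_k,\qquad \|\theta^*\|\preccurlyeq1 .
$$

*The bounds for a pass do not depend on its own threshold.*

*Proof.* We induct over the passes. Let $(v,o)$ be $(h_a,y_a)$ or $(g_a,g_a)$, and number the layers in the direction of the pass. The identity

$$
c_{aa}(c^{-1}dA)_{ab}=dA_{ab}-\sum_{j<a}c_{aj}(c^{-1}dA)_{jb}
$$

and its analogue for $\tilde c,B$ remove all divisions by the current diagonal entry from (4). Fix the earlier blocks at $\theta^*$. For any value of the current block, we then have

$$
v^k=v^0+\sum_{j\le k}q^{j-1}\cdot Q^j. \tag{8}
$$

By induction, $v^0$ is regular and the entries of $Q^j$ are regular increments. They are determined by earlier blocks. The deterministic vector $q^k$ lists the current Cholesky row, the off-diagonal kernel entries, and the cross entries divided by $\delta_{k+1}$.

At $\theta^*$, the first two parts of $q^k$ are bounded by $C(1+\|v^k\|_{L^2})$. The last part consists of the numbers $\mathbb E\,\partial_{k+1}o^k$. Since $\phi'$ is bounded, Lemma 3 gives

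$$
|q^k|^2\le C\big(1+\mathbb E|v^k|^2+\mathbb E|\partial_{k+1}v^k|^2\big)\le C+C\sum_{j\le k}\delta_j|q^{j-1}|^2 .
$$

Discrete Gronwall bounds $q$. Lemma 3 then gives regularity and the increment estimate, which completes the induction.

By Cauchy–Schwarz, squared kernel increments over $I$ are at most $C\sum_{k\in I}\delta_k$. The paths $A,B$ have bounded total variation. Hence $\|\theta^*\|\preccurlyeq1$. ∎

### C.2 Linear Stability

Put $T=D_\theta\Psi(\theta^*)$ and $R=(I-T)^{-1}$. The inverse exists because $T$ is strictly triangular.

**Lemma 5.** $\|R\|\preccurlyeq1$.

*Proof.* The operator $T$ has $3n$ diagonal blocks, and $\|T\|\preccurlyeq1$ by (6). The output blocks are zero. It therefore suffices to bound $(I-T_0)^{-1}$ for the diagonal block $T_0$ of one pass.

For a perturbation $\vartheta$ of that block, let $|\vartheta|_k$ be the size of its $k$th pair, after dividing the cross entries by $\delta_{k+1}$. Put $|\vartheta|_*=\max_k|\vartheta|_k$. We claim

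$$
|T_0\vartheta|_*\preccurlyeq\|\vartheta\|,\qquad |T_0\vartheta|_k\le C\sum_{j\le k}\delta_j|\vartheta|_{j-1},\qquad \|T_0\vartheta\|\preccurlyeq|\vartheta|_* . \tag{9}
$$

Let a dot denote variation in the direction $\vartheta$. The kernel entries of $T_0\vartheta$ are $\mathbb E[\dot o^ko_b^k]$, doubled when $b=a$. Its cross entries are $\delta_{k+1}\mathbb E\,\partial_{k+1}\dot o^k$. A unit jump has norm $\preccurlyeq1$, so (6) gives the first bound.

By (8), $\dot v^k=\sum_{j\le k}\dot q^{j-1}\cdot Q^j$, where $|\dot q^j|\le C|\vartheta|_j$. The variable $\dot o^k$ is $\dot v^k$ times a regular factor. The first estimate of Lemma 3 gives the second bound.

The second estimate of Lemma 3, summed over dyadic intervals, gives $\mathbb E\|\dot v\|^2\preccurlyeq|\vartheta|_*^2$. Lemma 2 and Cauchy–Schwarz then give the third bound.

By Gronwall and (9), $(I-T_0)^{-1}$ is bounded for $|\cdot|_*$. To conclude, apply the first and third bounds in

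$$
(I-T_0)^{-1}=I+T_0+T_0(I-T_0)^{-1}T_0 .\qquad∎
$$

### C.3 Dependence on the Grid

Consider a family of numbers $\Xi(\delta,\ell,\eta)$, defined on grids of every length with a marked layer $\ell$. Call it *tame* if it has both of the following properties.

- It is smooth in $(\delta,\eta)$, and its partial derivatives of each fixed order (including zero) are uniformly $\preccurlyeq1$.
- It is unchanged when a step $\delta_k=0$ is deleted, with the mark reduced by one if $k\le\ell$.

Let $O(\theta)$ be the observables at the marked layer, with weights $\delta_k$ in place of $1/L$ in $\Theta$. Let $Y(\omega,\theta)=(h^\ell,g^\ell)$.

Call a scalar function of finitely many seeds *admissible* if it is given by a fixed finite formula of the following kind. The formula may add, multiply and compose the vectors and multilinear maps

$$
\theta^*,\quad T,\quad R,\quad D_\theta^jF(\omega_i,\theta^*),\quad D_\theta^jO(\theta^*),\quad D_\theta^jY(\omega_i,\theta^*)\qquad(j\ge0),
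$$

and it may apply $C_b^\infty$ functions to the resulting scalars.

**Lemma 6.** *Expectations of admissible functions are tame. This remains true if the $C_b^\infty$ functions are also averaged over an independent centered Gaussian vector with tame covariance.*

*Proof.* By (6) and (7), all derivatives of $\Psi$ at $\theta^*$ are $\preccurlyeq1$. Repeatedly differentiating $\theta^*=\Psi(\theta^*)$ and $R(I-T)=I$, and using Lemma 5, gives the same bounds for $\theta^*$, $T$ and $R$. The derivative bounds for admissible expectations now follow from the chain rule, (6) and (7). Differentiating a Gaussian average in its covariance only adds two derivatives to the averaged function.

Suppose $\delta_k=0$, and let $\iota$ insert a zero increment at position $k$. A seed on this grid has the form $\iota\omega$, and (4) gives $F(\iota\omega,\iota\theta)=\iota F(\omega,\theta)$. By uniqueness, the fixed point on this grid is $\iota\theta^*$. The maps $D^j_\theta F$, $T$ and $R$ therefore commute with $\iota$, while $O$ and $Y$ are unchanged by it. This proves the deletion property. ∎

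## D Expansion in Depth by Sampling Layers

We use Newton's forward difference formula:

$$
\Big|u(s)-\sum_{k<m}\binom sk\Delta^ku(0)\Big|\le\binom sm\max_{0\le i\le s-m}|\Delta^mu(i)| . \tag{10}
$$

**Lemma 7.** *Let $\Xi$ be tame. Its value $\Xi[\ell,L]$ on the uniform grid satisfies, for every $m$,*

$$
\Xi[\ell,L]=\sum_{k<m}\Xi_{(k)}(\ell/L,\eta)\,L^{-k}+\mathcal O(L^{-m}),
$$

*uniformly in $\ell$ and $\eta$. The coefficients are smooth, and the expansion may be differentiated in $\eta$.*

*Proof.* Fix $m$ and a large power of two $M$. In this proof, $\preccurlyeq$ allows powers of $\log M$. Let $M\le L\le2mM$ and $\tau=\ell/L$.

**Sampling.** Take an auxiliary grid with $2M^{m+2}$ positions, marked in the middle. Let $u,u'$ be the uniform probability vectors on its two halves, and put $\bar\delta=\tau u+(1-\tau)u'$.

Let $Z_j+u$ be independent, uniformly chosen coordinate vectors in the first half. Define $Z_j'+u'$ likewise in the second half. All $Z_j,Z_j'$ are centered and have $\ell^1$ norm at most $2$. For $i\le\ell$ and $i'\le L-\ell$, set

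$$
\mathcal U(i,i')=\mathbb E\,\Xi\Big(\bar\delta+\frac1L\sum_{j\le i}Z_j+\frac1L\sum_{j\le i'}Z_j'\Big).
$$

The argument is always a probability vector. At $(i,i')=(\ell,L-\ell)$, it places mass $1/L$ at each sampled position. These positions are distinct except with probability $\mathcal O(M^{-m})$. The deletion property therefore gives

$$
|\mathcal U(\ell,L-\ell)-\Xi[\ell,L]|\preccurlyeq M^{-m}.
$$

**Differences.** A mixed forward difference of total order $d$ involves $d$ new independent vectors $\hat Z_1,\dots,\hat Z_d$. Apply Taylor's formula to each of them. The linear terms have mean zero, so the difference equals

$$
L^{-2d}\,\mathbb E\int_{[0,1]^d}D^{2d}\Xi\Big(\delta'+\frac1L\sum_js_j\hat Z_j\Big)[\hat Z_1,\hat Z_1,\dots,\hat Z_d,\hat Z_d]\prod_j(1-s_j)\,ds_j , \tag{11}
$$

where $\delta'$ is the argument before the new vectors are added. Its size is $\preccurlyeq L^{-2d}$.

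Apply (10) successively in both indices. Up to an error $\preccurlyeq M^{-m}$,

$$
\Xi[\ell,L]=\sum_{k+k'<m}\binom{\tau L}{k}\binom{(1-\tau)L}{k'}\,\Delta_1^k\Delta_2^{k'}\mathcal U(0,0).
$$

Terms with $k>\ell$ or $k'>L-\ell$ have a zero binomial coefficient and do not contribute. In the others, expand (11) around $\bar\delta$ to order $m$. The product of the two binomials and $L^{-2(k+k')}$ is a polynomial in $\tau$ and $1/L$. We obtain

$$
\Big|\Xi[\ell,L]-\sum_{k<m}p_{k,M}(\tau,\eta)L^{-k}\Big|\preccurlyeq M^{-m}. \tag{12}
$$

The functions $p_{k,M}$ do not depend on $L$, and their derivatives of each order are $\preccurlyeq1$.

**Matching scales.** For $\tau\in M^{-1}\mathbb Z\cap[0,1]$, compare (12) for $M$ and $2M$ at the depths $L=2M,4M,\dots,2mM$. Inverting a fixed Vandermonde matrix gives

$$
|p_{k,M}-p_{k,2M}|\preccurlyeq M^{k-m}.
$$

Lagrange interpolation through $m$ neighboring values of $\tau$ extends this bound to all of $[0,1]$.

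Summing over powers of two shows that $p_{k,M}$ converges to a function $\Xi_{(k)}$, with error $\preccurlyeq M^{k-m}$. The interpolation inequality $\|p\|_{C^j}\le C\|p\|_\infty^{1/2}\|p\|_{C^{2j}}^{1/2}$, applied to the successive differences, shows that all derivatives converge too.

Choosing $M\le L<2M$ gives the expansion with error $\preccurlyeq L^{-m}$. Uniqueness of asymptotic coefficients at rational $\tau$, together with continuity, shows that the coefficients do not depend on $m$. Using order $m+1$ removes the logarithms. The same construction applied to $\partial_\eta\Xi$ produces $\partial_\eta p_{k,M}$, which proves the last assertion. ∎

## E Expansion in Width

In this section the grid is arbitrary, with length $L\le N^\beta$ for a fixed $\beta$, and $N$ is large. All factors hidden by $\preccurlyeq$ are then bounded by powers of $\log N$.

**Lemma 8.** *Fix $p\ge2$ and put $\vartheta=\theta_N-\theta^*$. There is an event $\mathcal E$, whose complement has probability $\mathcal O(N^{-q})$ for every $q$, on which*

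$$
\|\vartheta\|\le N^{-1/3},\qquad \|\vartheta-R(\Psi_N(\theta^*)-\theta^*)\|\le N^{-7/12},\qquad \|\vartheta-\vartheta_p\|\preccurlyeq N^{-p/4}.
$$

*Here $\vartheta_p$ is a fixed polynomial expression in $\theta^*,T,R$ and the averages $D^j\Psi_N(\theta^*)$ for $j\le p$.*

*Proof.* For fixed matrices $B_i$ with at most $d$ rows and columns, and independent uniform signs $\epsilon_i$, Tropp (2012) proves

$$
\mathbb P\Big(\Big\|\sum_i\epsilon_iB_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2\sum_i\|B_i\|^2}\Big).
$$

Our norm is a Hilbert norm on a space of dimension $\mathcal O(L)$. Symmetrization and (6) therefore show that

$$
\|\Psi_N(\theta^*)-\theta^*\|+\|D\Psi_N(\theta^*)-T\|
$$

has every $L^q$ norm $\preccurlyeq N^{-1/2}$.

Let $\mathcal E$ require that this quantity be at most $N^{-2/5}$. Let it also require that $N^{-1}\sum_i(1+\|\omega_i\|)^C$ exceed its mean by at most one, where $C$ is twice the largest exponent in (6) for orders up to $p+1$. Markov's inequality with high moments gives the probability bound.

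The vector $\vartheta$ is the unique fixed point of

$$
\mathcal M(x)=R\big(\Psi_N(\theta^*+x)-\theta^*-Tx\big).
$$

On $\mathcal E$, we have $\|\mathcal M(0)\|\preccurlyeq N^{-2/5}$. On the ball of radius $N^{-1/3}$, we have $\|D\mathcal M\|\preccurlyeq N^{-1/3}$. Thus $\mathcal M$ maps this ball into the ball of half its radius, with Lipschitz constant at most $N^{-1/4}$. This proves the first two bounds.

Define $\mathcal M_p$ by replacing $\Psi_N$ with its Taylor polynomial of degree $p$ at $\theta^*$. It satisfies the same estimates, and differs from $\mathcal M$ on the ball by $\preccurlyeq N^{-(p+1)/3}$. Take $\vartheta_p$ to be its $p$th iterate starting from zero. ∎

Define

$$
\Lambda(\omega)=DO(\theta^*)R\big(F(\omega,\theta^*)-\theta^*\big),\qquad S_0=N^{-1/2}\sum_i\Lambda(\omega_i).
$$

The vector $\Lambda$ is centered. Its moments, including its covariance $\Sigma$, are tame. Write $O^*=O(\theta^*)$ and $Y^*=(Y(\omega_i,\theta^*))_{i\le r}$.

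**Lemma 9.** *For $\psi\in C_b^\infty$, there are tame families $\Xi_j$ such that, for every $m$,*

$$
\mathbb E\,\psi\Big(O(\theta_N),\sqrt N(O(\theta_N)-O^*),(Y(\omega_i,\theta_N))_{i\le r}\Big)=\sum_{j\le m}\Xi_jN^{-j/2}+\mathcal O(N^{-m/2}).
$$

*We have $\Xi_0=\mathbb E\,\psi(O^*,\Gamma,Y^*)$ for an independent $\Gamma\sim\mathcal N(0,\Sigma)$. If $\psi$ ignores its second argument, the odd coefficients vanish.*

*Proof.* **Reduction to polynomials.** On $\mathcal E$, the argument of $\psi$ differs from $(O^*,S_0,Y^*)$ by

$$
\preccurlyeq N^{-1/12}\Big(1+\sum_{i\le r}\|\omega_i\|\Big)^C.
$$

Expand $\psi$ around this point to order $p$. In the resulting polynomial, replace $O$ and $Y$ by their Taylor polynomials of degree $p$ at $\theta^*$, evaluated at the displacement $\vartheta_p$. For large $p$, the expected error on $\mathcal E$ is $\mathcal O(N^{-m})$.

The new expression has $L^2$ norm bounded by a power of $N$, so $\mathcal E^c$ contributes negligibly. The expression is a finite sum of terms

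$$
N^{q/2}\,\hat\psi(O^*,S_0,Y^*)\;N^{-d}\sum_{i_1,\dots,i_d}H(\omega_1,\dots,\omega_r,\omega_{i_1},\dots,\omega_{i_d}),
$$

where $H$ is admissible and $\hat\psi$ is a derivative of $\psi$.

Group the indices by their coincidences with one another and with $1,\dots,r$. The number of tuples in each group, multiplied by $N^{-d}$, is a polynomial in $1/N$. If $\psi$ ignores its second argument, then $q=0$, and Lemma 6 already gives an expansion in integer powers of $1/N$.

**The remaining sum.** In general, each group distinguishes a fixed number $k$ of seeds. Expand $\hat\psi$ in their contribution $N^{-1/2}\sum_{i\le k}\Lambda(\omega_i)$ to $S_0$. It remains to expand $\mathsf A^{N-k}u$ for $u\in C_b^\infty$, where

$$
\mathsf Au(s)=\mathbb E\,u(s+\Lambda/\sqrt N),\qquad \mathsf Bu(s)=\mathbb E\,u(s+\Gamma/\sqrt N).
$$

These operators commute and are contractions on every $C_b^j$. The first two moments of $\Lambda$ and $\Gamma$ agree, so $\|(\mathsf A-\mathsf B)^ju\|_\infty\preccurlyeq N^{-3j/2}\|u\|_{C^{3j}}$. Applying (10) to $i\mapsto\mathsf A^i\mathsf B^{N-k-i}u$ gives, for any $p'$,

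$$
\Big\|\mathsf A^{N-k}u-\sum_{j<p'}\binom{N-k}j(\mathsf A-\mathsf B)^j\,\mathsf B^{N-k-j}u\Big\|_\infty\preccurlyeq N^{-p'/2}\|u\|_{C^{3p'}}.
$$

Expand $\mathsf A-\mathsf B$ by Taylor's formula. The operator $\mathsf B^{N-k-j}$ is Gaussian smoothing with covariance $(1-(k+j)/N)\Sigma$. Expand it around $\Sigma$ by the heat equation. All coefficients are products of moments of $\Lambda$ and averages of derivatives of $u$ over $\Gamma$.

By Lemma 6, we obtain a Laurent polynomial in $N^{-1/2}$ with tame coefficients, and an error $\mathcal O(N^{-m})$ if all expansions are carried far enough.

**Identification.** Fix a grid and let $N\to\infty$. Since $\psi$ is bounded, the coefficients of positive powers of $N$ vanish. The ordinary central limit theorem identifies $\Xi_0$. Uniqueness of asymptotic coefficients shows that the $\Xi_j$ do not depend on $m$. Discarding the terms with $j>m$ costs $\preccurlyeq N^{-(m+1)/2}$. ∎

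## F Depths Beyond Every Power of the Width

The logarithms above matter when $L$ is extremely large. We remove this restriction by merging layers.

**Lemma 10.** *For every $m$ there is an integer $\beta\ge m$ with the following property. Let $M=N^\beta\le L$. Split the uniform grid into $M$ consecutive groups whose sizes differ by at most one, and form coarse seeds by adding increments within groups.*

*With probability $1-\mathcal O(N^{-m})$, the fine and coarse particle systems have outputs, tangent kernels, neurons and layer kernels within $N^{-m}$ of each other. Here a fine layer is compared with either end of its group.*

*Proof.* We take $N$ large. Exponents $C$ in this proof do not depend on $\beta$, and $|\cdot|$ denotes the largest absolute entry of an array.

Let $X^\ell\in\mathbb R^{2nN}$ list all particle values, and let $d\omega^\ell$ list all increments, including the clock. Substituting the empirical order parameters into (4) gives

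$$
dX^\ell=\mathcal V(X^{\ell-1},X^\ell)\,d\omega^\ell. \tag{13}
$$

When $\alpha$ is bounded and both arguments are bounded by $2N$, the function $\mathcal V$ and its first two derivatives are bounded by $N^C$. Indeed, the regularized Cholesky factors, their inverses and their derivatives grow polynomially. Every initial collection of passes satisfies a closed equation of the form (13).

**Noise bounds.** Let $|I|$ be the fraction of layers in $I$, and put

$$
\mathbb W(I)=\sum_{k<k'\in I}d\omega^k\otimes d\omega^{k'},\qquad [\omega](I)=\sum_{k\in I}d\omega^k\otimes d\omega^k .
$$

For adjacent intervals, $\mathbb W(I'\cup I'')=\mathbb W(I')+\mathbb W(I'')+\omega(I')\otimes\omega(I'')$. The entries of $\omega(I)$ have $L^p$ norm $\mathcal O(|I|^{1/2})$. Those of $\mathbb W(I)$ and $[\omega](I)$ have $L^p$ norm $\mathcal O(|I|)$.

Take a union bound over dyadic intervals and decompose the other intervals dyadically. This is Kolmogorov's argument, as in Friz & Hairer (2020, Theorem 3.1). With probability $1-\mathcal O(N^{-m})$, it gives

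$$
|\omega(I)|\le N|I|^{2/5},\qquad |\mathbb W(I)|+|[\omega](I)|\le N|I|^{4/5}\qquad\text{for all }I .
$$

For the groups $I_1,\dots,I_M$, the arrays $\mathbb W(I_k)$ are independent, with entrywise means and variances $\mathcal O(M^{-2})$. Each entry of the path $\sum_{k\le\cdot}\mathbb W(I_k)$ therefore has expected squared norm $\mathcal O(M^{-1}\log M)$. For large $\beta$, all these norms are at most $M^{-2/5}$ with probability $1-\mathcal O(N^{-m})$.

We work on these events and on $\mathcal E$ for the coarse system.

**A local expansion.** Define $\mathcal V_0(x)=\mathcal V(x,x)$ and

$$
\mathcal V_1(x)[u\otimes v]=D\mathcal V_0(x)[\mathcal V_0(x)u]\,v,\qquad \mathcal V_2(x)[u\otimes v]=D_2\mathcal V(x,x)[\mathcal V_0(x)u]\,v .
$$

There is $C_1$ such that, on any interval $I$ with $|I|\le N^{-C_1}$ throughout which $|X|\le2N$,

$$
X(I)=\mathcal V_0\,\omega(I)+\mathcal V_1\mathbb W(I)+\mathcal V_2[\omega](I)+\mathrm{err}(I),\qquad |\mathrm{err}(I)|\le N^C|I|^{6/5}. \tag{14}
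$$

The coefficients are evaluated at the left endpoint.

For one layer, this is Taylor's formula applied to (13). For longer intervals, assume inductively that the error is at most $C_N|I|^{6/5}$ on shorter ones, and that $C_N|I|^{2/5}\le1$. Split $I$ into $I'=(s,u]$ and $I''$, each containing at least a third of its layers. Then

$$
\begin{aligned}
\mathrm{err}(I)-\mathrm{err}(I')-\mathrm{err}(I'')={}&\big(\mathcal V_0(X^u)-\mathcal V_0(X^s)\big)\omega(I'')-\mathcal V_1(X^s)[\omega(I')\otimes\omega(I'')]\\
&+\big(\mathcal V_1(X^u)-\mathcal V_1(X^s)\big)\mathbb W(I'')+\big(\mathcal V_2(X^u)-\mathcal V_2(X^s)\big)[\omega](I'').
\end{aligned}
$$

The induction hypothesis gives $|X(I')-\mathcal V_0\,\omega(I')|\le N^C|I'|^{4/5}$. The right side is therefore at most $N^{C'}|I|^{6/5}$, with $C'$ independent of $C_N$. Also, $|I'|^{6/5}+|I''|^{6/5}\le\varrho|I|^{6/5}$ for a fixed $\varrho<1$. A large enough $C_N\ge N^{C'}/(1-\varrho)$, polynomial in $N$, closes the induction and proves (14).

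**The coarse defect.** Take $\beta$ large enough that (14) applies to groups. Since $[\omega]-\omega\otimes\omega=-\mathbb W-\mathbb W^\top$, Taylor's formula gives, on a group $I_k=(s,t]$ where $|X|\le2N$,

$$
X(I_k)=\mathcal V(X^s,X^t)\,\omega(I_k)+dz^k,\qquad dz^k=\mathcal V_3(X^s)\mathbb W(I_k)+\mathcal O(N^CM^{-6/5}).
$$

Here $\mathcal V_3$ has size and Lipschitz constant at most $N^C$.

Consider consecutive groups on which this holds, and set $dz=0$ elsewhere. Over a stretch of relative length $u$, the increments of $\mathcal V_3(X)$ are at most $N^Cu^{2/5}$. This follows from (14) for $u\le N^{-C_1}$, and from boundedness otherwise. Its coarse path, extended constantly outside these groups, thus has norm at most $N^CM^{1/10}$. Lemma 2 gives, for every particle,

$$
\|z\|\le N^C\big(M^{1/10}M^{-2/5}+M^{-1/5}\big)\le2N^CM^{-1/5}.
$$

Add such forcings to the coarse system. By (6), the map $\mathcal M$ in Lemma 8 changes by at most $N^CM^{-1/5}$ in $C^1$ on its ball. For large $\beta$ it remains a contraction of that ball. The order parameters and particles therefore move by at most $N^CM^{-1/5}$.

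**Removing the bound on $X$.** On $\mathcal E$, the unforced coarse particles are $\preccurlyeq\sqrt N$, and hence at most $N/2$. Proceed through the passes in order, and through the groups in the direction of each pass. Suppose the processed layers satisfy $|X|\le2N$, the current starting values are at most $N$, and the earlier outputs are bounded.

Before a possible exit from $|X|\le2N$ within the next group, (14) bounds the oscillation by $N^CM^{-2/5}\le1$. The next step depends only on values already bounded, so it also has size at most one. No exit occurs.

Use the defects of all processed groups as forcing. By causality, the sampled fine trajectory agrees so far with the forced coarse solution. The new endpoint, any completed output, and the starting value of the next pass are therefore within $N^CM^{-1/5}$ of their unforced coarse values. This continues the induction.

All particle values are thus within $N^CM^{-1/5}$ of their coarse counterparts. The same holds for the kernels and outputs after increasing $C$. Choose $\beta$ large to finish. ∎

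## G Proofs of the Main Results

**Proof of Theorem 1.** Set all thresholds to $\min(1,c_0/2)$. For fixed $L\ge L_0$, Assumption 2 and Lemma 1 identify the network with the particle system, with probability tending to one. Lemma 8 then gives $O_{\infty,L}=O(\theta^*)$, and shows that the kernels in $\theta^*$ are $\succeq c_0I$. Lemmas 6 and 7 prove (a).

For (b), we may assume $N$ is large, since $\psi$ is bounded. Choose $\beta$ from Lemma 10 with $m+1$ in place of $m$.

Suppose first that $L\le N^{\beta+m+2}$. On $\mathcal E$, the particle kernels are $\succeq c_0I/2$, so the particle system equals the network. Lemma 9 gives

$$
\mathbb E\,\psi(O_{N,L},S_{N,L},Y_{N,L})=\sum_{j\le m}\Xi_j[\ell,L]\,N^{-j/2}+\mathcal O(N^{-m/2}). \tag{15}
$$

Suppose next that $L>N^{\beta+m+2}$. The coarse grid of Lemma 10 is within $M/L\le N^{-m-2}$ of the uniform $M$-layer grid in $\ell^1$. By the derivative bounds on $\theta^*$, its limiting kernels are $\succeq3c_0I/4$. Lemmas 8, 10 and 1 then identify the fine particle system with the network, with probability $1-\mathcal O(N^{-m-1})$.

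Move the mark to an end of its group. By its derivative bounds and Lemma 7, a tame family has the same value up to $\mathcal O(N^{-m-1})$ on the coarse grid, the uniform $M$-layer grid and the original grid. This applies to $O^*$ and to each $\Xi_j$. Lemma 9 on the coarse grid, together with Lemma 10, therefore gives (15) again.

Now expand each $\Xi_j$ by Lemma 7. Since $N^{-j/2}L^{-(m-j)}\le N^{-m/2}+L^{-m}$, this proves (b).

For (c), Lemma 7 gives convergence of $O^*$, of $\Sigma$, and of all $C_b^\infty$ averages of one neuron. The single-neuron laws are tight by Lemma 4, so they converge. Pass to the limit in the formula for $\Xi_0$. ∎

**Proof of Corollary 1.** Convergence in law follows directly from Theorem 1.

For the second assertion, bound $\min\{1,|f-f_\infty|^2\}$ above and below by functions in $C_b^\infty$ that equal $|f-f_\infty|^2$ near $f_\infty$. Apply Theorem 1 with $m=4$ to either function. Sending $N\to\infty$ first shows that $\psi_{00}=\psi_{01}=0$ and $\psi_{02}=|f_{(1)}|^2$.

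To identify $\psi_{20}$, take $L=N$. On $\mathcal E$, the vector $\sqrt N(f_{N,N}-f_\infty)$ differs from the output part of $S_0$ by $o(1)$. That part has fourth moment $\preccurlyeq1$ and covariance tending to $\Sigma_f$. Hence $N\,\mathbb E\psi\to\operatorname{tr}\Sigma_f$, so $\psi_{20}=\operatorname{tr}\Sigma_f$. ∎

**Proof of Corollary 2.** The expansion of $\mathcal R_{N,L}$ contains only integer powers of $1/N$ and $1/L$. The stated weights sum to one and annihilate $i^{-k}$ for $1\le k<m$. This proves the first assertion.

Let $P(\eta;1/N,1/L)$ consist of the terms of total degree less than $2m$ in this expansion. It approximates $\mathcal R_{N,L}$ uniformly in $\eta$, with error $\mathcal O(N^{-2m}+L^{-2m})$.

For small $(s,t)$, the function $P(\cdot;s,t)$ has a unique minimizer $\bar\eta(s,t)$, which is smooth by the implicit function theorem. The excess of $P$ over its minimum is bounded above and below by constant multiples of $|\eta-\bar\eta(s,t)|^2$. Consequently,

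$$
|\eta_{N,L}-\bar\eta(1/N,1/L)|=\mathcal O(N^{-m}+L^{-m}).
$$

Taylor expansion of $\bar\eta$ proves the second assertion. For the third, take $m=1$ and use the upper quadratic bound at $(1/N',1/L')$. When $N$ or $L$ is bounded, both assertions are trivial. ∎

## H Nondegeneracy of the Kernels

We prove Proposition 1 by bounding the pivots of $\theta^*$ from below, one pass at a time, on uniform grids with large $L$. By Lemma 4, each bound will be independent of the current threshold. We then choose that threshold to be at most half the bound.

Under this induction, the current pivot is the squared $L^2$ distance from $y_a^\ell$, or $g_a^\ell$, to the span of its predecessors. It is at least the expected conditional variance given any $\sigma$-field that makes those predecessors measurable.

We use one elementary fact. Suppose that $Z$ is conditionally Gaussian given $\mathcal G$, with conditional variance $\sigma^2$, and that $W$ is $\mathcal G$-measurable. If $\mathbb EZ^2\le C$ and $\mathbb P(\sigma\ge c,\ |W|\ge c)\ge c$ for some $c>0$, then

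$$
\mathbb E\big[W^2\operatorname{Var}(u(Z)\mid\mathcal G)\big]\ge c'>0\qquad\text{for }u=\phi,\phi'. \tag{16}
$$

Indeed, Markov's inequality confines the conditional mean and variance to a compact set on at least half of this event. There the variance of $u(Z)$ is continuous and positive, because $u$ is nonconstant.

**The first layer.** Under condition 1, condition on $\nu_1,\dots,\nu_{a-1}$ and on $w,\xi,\zeta$. Then $h_a^0$ is Gaussian with a fixed positive variance, so (16) applies.

Under condition 2, let $\mathcal B'$ be the preceding batch. First observe that no forward pass depends on a $\zeta_b$ from its own batch. This is true at layer zero. If it is true at layer $\ell-1$, the corresponding entries of $dA^\ell$ vanish. Equation (5) and the triangularity of $\tilde c^{-1}$ then show that it is true at layer $\ell$.

Condition on all noise except $(\zeta_b)_{b\in\mathcal B'}$. The vector $(g_b^0)_{b\in\mathcal B'}$ is conditionally Gaussian, with covariance

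$$
\frac1L\sum_\ell\mathsf D^\ell\,\tilde c_{\mathcal B'}^\ell(\tilde c_{\mathcal B'}^\ell)^\top\mathsf D^\ell,\qquad \mathsf D^\ell=\operatorname{diag}\big(\phi'(h_b^{\ell-1})\big)_{b\in\mathcal B'} .
$$

The diagonal blocks $\tilde c^\ell_{\mathcal B'}$ have bounded inverses by induction. By Markov's inequality, with probability at least $1/2$, every $|h_b|$ is at most a fixed constant on half of the layers. Since $\phi'$ has no zeros, the covariance is then $\succeq cI$.

Theorem 1 applies to the earlier batches. The rank condition therefore shows that, for large $L$, the first-layer preactivations of the current batch also have conditional covariance $\succeq cI$ on this event. Condition further on its members that precede $a$, and apply (16).

**The rest of the forward pass.** By Lemma 4, kernel entries change by at most $C\sqrt s$ over a fraction $s$ of the depth. The pivot is Lipschitz in these entries, because the earlier Gram block has bounded inverse. It therefore stays bounded below for $\ell\le sL$, for some fixed $0<s\le1/4$.

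For $\ell\ge sL$, condition on all noise except $\xi_a$. The variable $h_a^\ell$ is Gaussian with variance

$$
L^{-1}\sum_{k\le\ell}(c_{aa}^{k-1})^2\ge cs .
$$

By (16), its pivot is bounded below, and so is $\mathbb E\,\phi'(h_a^\ell)^2$. The same argument bounds from below the distance from $y_a^L$ to the span of $w,y_1^L,\dots,y_{a-1}^L$.

**The backward pass.** The last observation, applied to all $b<a$, shows that the Gram matrix of $w,y_1^L,\dots,y_{a-1}^L$ is $\succeq cI$. Hence $\mathbb Ew_a^2\ge c$. Since the fourth moment of $w_a$ is bounded, the Paley–Zygmund inequality gives $\mathbb P(|w_a|\ge c')\ge c'$.

Condition on all noise except $\xi_a$ and apply (16) to $g_a^L=w_a\phi'(h_a^L)$. This bounds the last pivot from below. As before, the bound extends to a fixed final fraction of the layers, which we take to be at most $1/4$.

For the remaining layers, condition on all noise except $\zeta_a$. The expected conditional variance of $g_a^\ell$ is

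$$
\frac1L\sum_{k>\ell}(\tilde c_{aa}^k)^2\,\mathbb E\,\phi'(h_a^{k-1})^2 .
$$

The final fraction of the layers bounds this sum from below.

All pivots are now uniformly positive, and all kernel entries are bounded. The smallest eigenvalues are therefore uniformly positive. At each fixed large depth, Lemmas 8 and 1 transfer this conclusion to the network with probability tending to one. This is Assumption 2. ∎
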